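# Optimal Validation Metrics: Characterising and Attaining the Limits of Decision-Aware Model Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A validation metric is useful to the extent that the checkpoint it keeps leads to good decisions. We determine how much any such metric can promise. A metric here is an arbitrary function of the joint law of forecast and label, which covers scoring rules, macro-F1, AUC and calibration error. Suppose some checkpoint has regret at most $t$ under all bounded, possibly example-dependent, costs. We show that the best guarantee any metric gives for the kept checkpoint is attained exactly by an averaged scoring rule. With $c$ classes this guarantee has order $\min\{1,\sqrt{t\log c}\}$. As $c\to\infty$ it is asymptotic, uniformly in $t$, to the inverse capacity curve of the binary symmetric channel at $t\log c$. A bounded, strictly proper smoothing of the logarithmic score attains this limit. The Brier score with misclassification penalty $\lambda$ guarantees only about $\sqrt{(2+\lambda)ct}$, and the penalised logarithmic score guarantees nothing. When one unknown cost matrix applies to all examples, the $\sqrt{t\log c}$ law persists for many classes. With two classes, scoring rules then cease to be optimal: none improves on order $t^{1/2}$, whereas a combination of refinement, AUC and calibration loss attains the optimal order $t^{2/3}$.

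## 1 Introduction

A training run leaves a list of checkpoints, and one number per checkpoint settles which is deployed. Those who later act on its forecasts have their own costs, usually unknown when that number is chosen. One therefore wants a guarantee of the following kind: if the list contains a checkpoint that serves every user well, the checkpoint that is kept serves every user nearly as well. This paper finds the strongest such guarantee and a metric that provides it.

Ahmadian et al. (2025) approach the problem by adding a misclassification penalty to the Brier or logarithmic score. A large enough penalty makes the rule *superior*, meaning that all correct predictions score better than all incorrect ones. Ahmadian (2026), our source paper, computes the infimal such penalty. It stresses that superiority concerns single predictions, and leaves open whether the resulting selection is risk-dominant over a class of costs.

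We study that question for all validation metrics at once. Measure a checkpoint by its worst excess cost over the Bayes decision, where costs lie in $[0,1]$ and may vary between examples. Let $W_c(t)$ be the smallest regret a metric can guarantee when some listed checkpoint has regret at most $t$. Our main result is
$$W_c(t)=(1+o(1))\,\Gamma(t\log c)\qquad(c\to\infty,\ \text{uniformly in }t).$$
Here $\Gamma$ is explicit, with $\Gamma(\tau)\sim\sqrt{2\tau}$ near zero and $\Gamma(\tau)=1$ for $\tau\ge\log2$. No metric is therefore risk-dominant over bounded costs, even up to a constant factor. Asymptotically, every guarantee becomes vacuous at $t=1/\log_2c$.

The obstruction is concrete. With $1024$ classes there are two perfectly calibrated checkpoints, on the same data distribution, that agree under every validation metric and have regrets $1/11$ and $10/11$.

The contributions are as follows.

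- A duality theorem: for any regret that is an average over examples, scoring rules are exactly as powerful as arbitrary metrics (Theorem 1).
- The optimal guarantee, with its sharp asymptotic form and a strictly proper rule attaining it (Theorem 2).
- The corresponding results for a single unknown cost matrix: the sharp constant for many classes (Theorem 3), and a two-class metric of optimal order that beats every scoring rule (Theorem 4).
- Finite-sample upper and lower bounds, and nearly exact guarantees for the published penalised rules.

Section 2 fixes notation and Section 3 reviews related work. Section 4 proves the duality, Section 5 computes the optimum, and Section 6 treats a single cost matrix. Section 7 covers finite validation sets and Section 8 the published rules. Sections 9–11 give the discussion, limitations and conclusion.

## 2 Preliminaries

There are $c\ge2$ classes, $\Delta_c$ is the probability simplex, and $e_\omega$ is the point mass at class $\omega$. Logarithms are natural, $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$, and $t\in(0,1]$ unless stated otherwise.

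An *instance* is a joint law of a class $\omega$ and an input $X$ taking finitely many values. Write $\eta(x)$ for the law of $\omega$ given $X=x$. A *checkpoint* is a map $f$ from inputs to $\Delta_c$. Inside expectations we abbreviate $f(X)$ and $\eta(X)$ to $f$ and $\eta$.

**Definition (validation metric).** The *record* $P_f$ of a checkpoint is the joint law of $(f(X),\omega)$. A *validation metric* is any function $V$ of the record, with smaller values preferred. We write $V(f)$ for $V(P_f)$.

A scoring rule $S(p,\omega)$, real-valued unless stated otherwise, defines the metric $\mathbb E\,S(f,\omega)$. Put $S(p,q)=\sum_\omega q_\omega S(p,\omega)$ and $D_S(p,q)=S(p,q)-S(q,q)$. The rule is *proper* if $D_S\ge0$, and *strictly proper* if also $D_S(p,q)>0$ for $p\ne q$.

A *cost matrix* $C$ has finitely many rows $C_a\in[0,1]^c$, one for each action. Given a forecast $p$, the user takes the first action $a_C(p)$ minimising $\langle C_a,p\rangle$. This is the source paper's single-valued tie convention. Let $\mathrm{Risk}_C(f)=\mathbb E\langle C_{a_C(f)},\eta\rangle$.

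**Definition (regret).** The *fixed-cost regret* is $R^\circ(f)=\sup_C[\mathrm{Risk}_C(f)-\mathrm{Risk}_C(\eta)]$. The *regret* $R(f)$ is the same supremum with $C$ allowed to depend on the input. Thus $R^\circ\le R\le1$.

**Definition (guarantee).** Over all instances and pairs of checkpoints, let
$$G_V(t)=\sup\{R(f):V(f)\le V(g),\ R(g)\le t\}.$$
Define $G_V^\circ(t)$ likewise, with $R^\circ$ in both places.

If a list contains a checkpoint of regret at most $t$, the one that $V$ keeps has regret at most $G_V(t)$. Ties count against the metric, since the worse checkpoint may be listed first.

**Lemma 1.** *$R(f)=\mathbb E\,d(f,\eta)$, where*
$$d(p,q)=\max\{\langle u,q\rangle:u\in[-1,1]^c,\ \langle u,p\rangle\le0\}.$$
*Moreover $\mathrm{TV}\le d\le2\,\mathrm{TV}$.*

*Proof.* The excess cost of acting on $p$ under $q$ is $\langle u,q\rangle$, where $u=C_{a_C(p)}-C_{a_C(q)}$ is feasible. Conversely, given a feasible $u$, take its positive and negative parts as the two rows, in that order. The user picks the first and has excess cost at least $\langle u,q\rangle$. Finally $\langle u,q\rangle\le\langle u,q-p\rangle\le2\,\mathrm{TV}$, and the choices $u=\mathbf 1_E-p(E)$, for sets $E$ of classes, give $d\ge\mathrm{TV}$. $\square$

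**Lemma 2.** *Let $S$ be strictly proper, with $S(p,\omega)-S(e_\omega,\omega)\le L$ for all $p,\omega$. Then $\mathbb E\,D_S(g,\eta)\le L\,R^\circ(g)$. Hence, if $R^\circ(g)\le t$ and $f$ scores at least as well as $g$, then $\mathbb E\,D_S(f,\eta)\le Lt$.*

*Proof.* For each value $p$ taken by $g$ or $\eta$, form the row $\omega\mapsto[S(p,\omega)-S(e_\omega,\omega)]/L$. Its entries lie in $[0,1]$. By strict propriety each such forecast selects its own row, so the excess risk of $g$ is $\mathbb E\,D_S(g,\eta)/L$. $\square$

For $s\in[0,1]$ let
$$\kappa(s)=\tfrac12\big[(1+s)\log(1+s)+(1-s)\log(1-s)\big]=\sum_{k\ge1}\frac{s^{2k}}{2k(2k-1)}.$$
This is the capacity of a binary symmetric channel with error probability $(1-s)/2$. Define
$$\Gamma(\tau)=\kappa^{-1}(\min\{\tau,\log2\}).$$
The series shows that $\kappa$ is convex, that $\kappa(s)/s^2$ increases, and that $s^2/2\le\kappa(s)\le s^2$. Hence $\Gamma(\tau)/\sqrt\tau$ is non-increasing with limit $\sqrt2$ at zero, and
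$$\min\{1,\sqrt\tau\}\le\Gamma(\tau)\le\sqrt{2\tau}.\tag{1}$$
In particular, multiplying $\tau$ by $1+o(1)$ multiplies $\Gamma(\tau)$ by $1+o(1)$, uniformly in $\tau$.

## 3 Related work

Three lines of work bear on the problem.

### 3.1 Proper scoring rules and regret bounds

The general theory is in Savage (1971) and Gneiting and Raftery (2007). Our definition of a metric follows Murphy and Winkler (1987), who base verification on the joint law of forecasts and observations. Friedman (1983) and Nau (1985) ask which distances a scoring rule can order exactly. Frongillo and Waggoner (2021) and Bao and Takatsu (2024) prove square-root barriers for converting a loss's own regret into other errors. Li et al. (2022) optimise over bounded proper rules. These results concern averaged losses, whereas our lower bounds cover every function of the record.

### 3.2 Decision-theoretic and cost-sensitive evaluation

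Schervish (1989) and Ehm et al. (2016) represent binary proper scores as mixtures of threshold decisions, and Hernández-Orallo et al. (2012) connect both the Brier score and AUC to expected cost. Theorem 4 builds on these representations. The calibration loss we use is that of Hu and Wu (2024). Schneider et al. (2026) study which metrics align with downstream utilities. U-calibration and omniprediction (Kleinberg et al., 2023; Gibbs and Tibshirani, 2025; Hu et al., 2026) serve many decision makers by constructing a new predictor. We ask what scoring the existing ones can achieve.

### 3.3 Model selection under misspecification

Selection by pairwise tests is known to be robust where likelihood is not (Yatracos, 1985; Devroye and Lugosi, 2001; Baraud et al., 2017). Such tests use the joint behaviour of two candidates, so they are not metrics in our sense. Aiyer et al. (2026) study which distances between generative models can be evaluated from samples.

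Smoothing the likelihood is a standard remedy, and the order of our upper bound follows from smoothing and Pinsker's inequality. Rohatgi et al. (2025) analyse robust versions of the logarithmic loss for sequence models and prove a barrier for next-token objectives. Berta et al. (2025) advocate stopping on the score after recalibration, which is also an ingredient of Section 6.

Our contribution is the optimum over all metrics. We obtain it by reducing the lower bound to the maximal variation of martingales of probabilities, a quantity from repeated games (Mertens and Zamir, 1977) whose order in $c$ was found by Neyman (2013).

## 4 Scoring rules among all validation metrics

### 4.1 Twins

Call two checkpoints on the same instance *twins* if they have the same record. No metric separates twins. We show that this is the only obstruction to selection.

In this section $d$ may be any function $\Delta_c\times\Delta_c\to[0,1]$ with $d(q,q)=0$, and $R(f)=\mathbb E\,d(f,\eta)$. This includes the worst regret over example-dependent choices from any stated class of cost matrices. For $t\ge0$ define
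$$W_c(t)=\sup\{R(f):P_f=P_g,\ R(g)\le t\}.$$
This function is non-negative and non-decreasing. It is concave, because mixing two instances on disjoint inputs preserves twins and averages regrets.

### 4.2 The characterisation

The next lemma obtains a potential from the absence of profitable cycles, in the spirit of Kantorovich duality and Rochet (1987).

**Lemma 3.** *Let $A,b\ge0$, and suppose $R(f)\le A\,R(g)+b$ for all twins. Then some scoring rule satisfies*
$$S(p,q)-S(p',q)\ \ge\ d(p,q)-A\,d(p',q)-b\qquad\text{for all }p,p',q.\tag{2}$$

*Proof.* Fix a finite set $F\subset\Delta_c$ containing the vertices. Over probability vectors $\pi$ on $F^3$, maximise
$$\sum\pi(p,p',q)\,[d(p,q)-A\,d(p',q)]$$
subject to
$$\sum\pi(p,p',q)\,q_\omega\big(\mathbf 1[p=r]-\mathbf 1[p'=r]\big)=0\qquad\text{for all }r\in F\text{ and all }\omega.$$
Any $\pi$ supported on $p=p'$ is feasible. A feasible $\pi$ defines an instance with $X=(p,p',q)$ and $\eta=q$, on which $f=p$ and $g=p'$ are twins. The value is therefore at most $b$. Linear programming duality gives multipliers $S(r,\omega)$ satisfying (2) on $F^3$.

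Subtracting $S(e_\omega,\omega)$ from $S(\cdot,\omega)$ preserves (2), so assume $S(e_\omega,\omega)=0$. Taking $q=p'=e_\omega$, and then $q=p=e_\omega$, shows that $-b\le S\le A+b$.

Thus the functions in the compact product $[-b,A+b]^{\Delta_c\times\{1,\dots,c\}}$ that satisfy (2) on $F^3$ form a non-empty closed set. As $F$ varies, these sets have the finite intersection property. Any point of their intersection satisfies (2). $\square$

**Theorem 1 (scoring rules suffice).** *For every $t>0$, every validation metric has $G_V(t)\ge W_c(t)$, and some scoring rule has $G_S(t)=W_c(t)$.*

*Proof.* Twins tie under every metric, which gives the inequality. By concavity and monotonicity, $W_c$ has a supporting line $t'\mapsto At'+b$ at $t$, with $A,b\ge0$ and $At+b=W_c(t)$. Take $S$ from Lemma 3 and average (2) at $(f,g,\eta)$. If $f$ scores at least as well as $g$ and $R(g)\le t$, this gives $R(f)\le At+b$. $\square$

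**Corollary 1.** *Some metric ensures $R(f)\le A\,R(g)$ whenever $V(f)\le V(g)$ if and only if some proper scoring rule satisfies $d\le D_S\le A\,d$.*

*Proof.* Given the metric, apply Lemma 3 with $b=0$. Setting $p'=q$ in (2) gives $D_S\ge d$, and setting $p=q$ gives $D_S\le Ad$. Conversely, selection by such a rule gives $R(f)\le\mathbb E D_S(f,\eta)\le\mathbb E D_S(g,\eta)\le A\,R(g)$. $\square$

## 5 The optimal guarantee

From here on, $d$ is the function in Lemma 1.

### 5.1 The smoothed logarithmic score

For $\gamma>0$ define
$$T_\gamma(p,\omega)=-\log\Big(p_\omega+\frac\gamma c\Big)-\frac\gamma c\sum_{i=1}^c\log\Big(p_i+\frac\gamma c\Big),\qquad L_\gamma=\log\Big(1+\frac c\gamma\Big).$$
Up to an affine change, this is the logarithmic score with both forecast and label smoothed. Writing $\tilde p_i=(p_i+\gamma/c)/(1+\gamma)$, its divergence is
$$D_\gamma(p,q)=(1+\gamma)\,\mathrm{KL}(\tilde q\,\|\,\tilde p),$$
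so it is strictly proper. The function $D_\gamma(p,e_\omega)$ is convex in $p$, vanishes at $e_\omega$, and equals $L_\gamma$ at every other vertex. Lemma 2 therefore applies with $L=L_\gamma$.

**Proposition 1.** *If $R^\circ(g)\le t$ and $f$ scores at least as well as $g$ under $T_\gamma$, then*
$$R(f)\le(1+\gamma)^2\,\Gamma(L_\gamma t).$$

*Proof.* We first show that
$$D_\gamma(p,q)\ge\kappa\big(d(p,q)/(1+\gamma)^2\big).\tag{3}$$
Let $u$ attain $d(p,q)$, and put $\theta=1/(1+\gamma)$, $r=\theta\,d(p,q)$ and $y=\theta\frac\gamma c\sum_iu_i$. Then $|y|\le\gamma$, $\langle u,\tilde q\rangle=y+r$, and $y':=\langle u,\tilde p\rangle\le y$.

Map class $i$ to a random sign with mean $u_i$. The divergence between the resulting sign laws is the Bregman divergence of $\kappa$, extended evenly to $[-1,1]$, and $\kappa''(z)=1/(1-z^2)$. By data processing,
$$\mathrm{KL}(\tilde q\,\|\,\tilde p)\ge\int_{y'}^{y+r}\frac{y+r-z}{1-z^2}\,dz\ge\int_0^r\frac{r-z}{1-(y+z)^2}\,dz.$$
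For $0\le z\le r$ we have $1-(y+z)^2\le1+2\gamma-z^2\le\theta^{-2}-z^2$. The last integral is thus at least $\int_0^r\frac{r-z}{\theta^{-2}-z^2}\,dz=\kappa(\theta r)$, which proves (3).

Jensen's inequality and Lemma 2 now give $\kappa(R(f)/(1+\gamma)^2)\le L_\gamma t$. $\square$

### 5.2 Twins from martingales

**Proposition 2.** *Let $q_0,\dots,q_K$ be a martingale in $\Delta_c$ with finitely many paths. There are twins with*
$$R(g)\le\frac1{K+1},\qquad R(f)=\frac1{K+1}\sum_{j=1}^K\mathbb E\,d(q_{j-1},q_j).$$

*Proof.* Draw a path, draw $\omega$ from $q_K$, and independently draw $J$ uniformly from $\{0,\dots,K\}$.

- If $J\ge1$, let $X=(J,q_0,\dots,q_J)$, $g=q_J$ and $f=q_{J-1}$. The martingale property gives $\eta=q_J$.
- If $J=0$, let $X=(0,q_0,\dots,q_K)$, $g=q_0$ and $f=q_K$. Here $\eta=q_K$.

Each checkpoint reports $q_I$ for a uniform index $I$ independent of the path and the class, so they are twins. Finally, $g=\eta$ when $J\ge1$, and $f=\eta$ when $J=0$. $\square$

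The checkpoint $f$ is one step behind almost everywhere. A single rare, large lead cancels this deficit in the record.

**Example.** Let $c=2^K$, let $\omega$ be uniform, and let $q_j$ be its law given its first $j$ binary digits. Then $d(q_{j-1},q_j)=d(q_0,q_K)=1$. At $K=10$ this is the pair described in the introduction.

### 5.3 A martingale with large variation

We use the noisy bisection scheme of Horstein (1963), with a moment bound of the kind used by Arimoto (1973). For $s,\rho\in(0,1]$ put
$$\beta=\tfrac12\big[(1+s)^{1+\rho}+(1-s)^{1+\rho}\big].$$

**Lemma 4.** *Let $\rho<1/3$ and $K\kappa(s)\le(1-3\rho)\log m$. Then $(m^{-\rho}\beta^j)^{1/(1+\rho)}\le m^{-\rho^2/2}$ for all $0\le j\le K$.*

*Proof.* Let $Z=\log(1\pm s)$ with probabilities $(1\pm s)/2$, so that $\beta=\mathbb Ee^{\rho Z}$ and $\mathbb EZ=\kappa(s)$. The inequality $x\log^2x\le(x-1)^2$ gives $\mathbb EZ^2\le s^2\le2\kappa(s)$. Since $e^x\le1+x+x^2$ for $x\le1$, we obtain $\log\beta\le\rho(1+2\rho)\kappa(s)$. As $(1+2\rho)(1-3\rho)\le1-\rho$, it follows that $m^{-\rho}\beta^j\le m^{-\rho^2}$. $\square$

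**Proposition 3.** *For $K=\lfloor1/t\rfloor$ and all $s,\rho\in(0,1]$,*
$$W_c(t)\ge\frac K{K+1}\,s\,\Big[1-(c^{-\rho}\beta^K)^{1/(1+\rho)}\Big].$$

*Proof.* Start from the uniform $q_0$. Given $q_{j-1}=p$, find the first class at which the cumulative mass reaches $1/2$. Set $u_i=1$ before it and $u_i=-1$ after it. At that class, choose $u_i\in[-1,1]$ so that $\langle u,p\rangle=0$. For a fresh fair sign $\sigma$, let
$$q_j(i)=p_i(1+\sigma su_i).$$
This defines a martingale in $\Delta_c$. The vector $\sigma u$ is feasible in Lemma 1, so
$$d(p,q_j)\ge s\sum_ip_iu_i^2\ge s\big(1-\max_ip_i\big).$$
Each step multiplies $\sum_iq_j(i)^{1+\rho}$ by at most $\beta$ in conditional expectation. Hence $\mathbb E\max_iq_j(i)\le(c^{-\rho}\beta^j)^{1/(1+\rho)}$. Apply Proposition 2, noting that $\beta\ge1$ and $1/(K+1)<t$. $\square$

### 5.4 Optimality

**Theorem 2 (the optimal guarantee).** *(i) As $c\to\infty$, uniformly in $t\in(0,1]$,*
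$$\min_VG_V(t)=W_c(t)=(1+o(1))\,\Gamma(t\log c).$$
*The strictly proper rule $T_\gamma$ with $\gamma=1/\log c$ attains this asymptotic value for all $t$ simultaneously.*

*(ii) There is an absolute constant $k_0>0$ such that, for all $c\ge2$ and all $t$,*
$$k_0\min\{1,\sqrt{t\log c}\}\le W_c(t)\le G_{T_1}(t)\le8\min\{1,\sqrt{t\log c}\}.$$

*Proof.* The upper bounds follow from Proposition 1 and (1). For (i) we use $L_{1/\log c}=(1+o(1))\log c$, and for (ii) we use $L_1\le2\log c$.

For the lower bound in (i), monotonicity lets us assume $t\le1/\log_2c$. Then $K=\lfloor1/t\rfloor\to\infty$ uniformly. For large $c$ take
$$\rho=(\log c)^{-1/3},\qquad s=\Gamma\big((1-3\rho)\,t\log c\big).$$
Lemma 4 applies with $m=c$. Proposition 3 gives
$$W_c(t)\ge\frac K{K+1}\big(1-c^{-\rho^2/2}\big)\,s=(1-o(1))\,\Gamma(t\log c).$$

For arbitrary $c$ and $t$, take $\rho=1$ and $s=1/(2\sqrt K)$ in Proposition 3. Then $\beta^K\le e^{1/4}$, and the bracket is at least $1-(e^{1/4}/2)^{1/2}>0.19$. Hence
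$$W_c(t)\ge\sqrt t/22.\tag{4}$$
This proves the lower bound in (ii) for $c$ below any fixed constant. Part (i) and (1) cover all larger $c$. $\square$

## 6 One cost matrix for all examples

Let $W_c^\circ(t)=\inf_VG_V^\circ(t)$. Twins have equal fixed-cost regret, so they give no obstruction here. We use cycles instead: given records $P_0,\dots,P_K$ and $P_{K+1}=P_0$, every metric has $V(P_{i+1})\le V(P_i)$ for some $i$.

### 6.1 Recalibration

Let $\bar f=\mathbb E[e_\omega\mid f(X)]$ be the recalibrated checkpoint, and define
$$\mathrm{Cal}(f)=\sup_C\,[\mathrm{Risk}_C(f)-\mathrm{Risk}_C(\bar f)].$$
Both $P_{\bar f}$ and $\mathrm{Cal}(f)$ depend only on $P_f$. Since $\mathrm{Risk}_C(f)\ge\mathrm{Risk}_C(\bar f)\ge\mathrm{Risk}_C(\eta)$,
$$\max\{R^\circ(\bar f),\mathrm{Cal}(f)\}\le R^\circ(f)\le R^\circ(\bar f)+\mathrm{Cal}(f).\tag{5}$$
Also $\mathrm{Risk}_C(\bar f)=\mathbb E\min_a\langle C_a,\bar f\rangle\le\mathbb E\langle C_{a_C(\eta)},\bar f\rangle$, whence
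$$R^\circ(\bar f)\le\mathbb E\,\mathrm{TV}(\bar f,\eta).\tag{6}$$

### 6.2 Many classes

**Theorem 3.** *Let $c\to\infty$ with $\log(1/t)=o(\log c)$. Then*
$$(\tfrac12-o(1))\,\Gamma(t\log c)\le W_c^\circ(t)\le(1+o(1))\,\Gamma(t\log c).$$
*If also $t\log c\to0$, then $W_c^\circ(t)=(1+o(1))\sqrt{t\log c/2}$. The lower bound is witnessed by a cost matrix with two actions and entries in $\{0,1\}$.*

*Proof. Upper bounds.* The first is Proposition 1. For the second, take $\gamma=1/\log c$ and
$$V(f)=\mathbb E\,T_\gamma(\bar f,\omega)+\mathrm{Cal}(f).$$
If $V(f)\le V(g)$ and $R^\circ(g)\le t$, then Lemma 2 and (5) give $\mathbb E D_\gamma(\bar f,\eta)+\mathrm{Cal}(f)\le(L_\gamma+1)t$. Pinsker's inequality gives $D_\gamma\ge2\,\mathrm{TV}^2/(1+\gamma)$. By (5) and (6),
$$R^\circ(f)\le\sqrt{(1+\gamma)(L_\gamma+1)t/2}+(L_\gamma+1)t.$$
The second term is negligible when $t\log c\to0$.

*A code.* For the lower bound, assume as before that $t\le1/\log_2c$. Fix $\rho\in(0,1/3)$ and put
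$$K=\lfloor1/t\rfloor,\qquad m=\lfloor c/(K+1)\rfloor=c^{1-o(1)},\qquad s=\Gamma\big((1-3\rho)\,t\log m\big).$$
Let $Z$ be uniform on $\{1,\dots,m\}$. Given sign vectors $\chi_1,\dots,\chi_K\in\{\pm1\}^m$, let $O_j$ be $\chi_j(Z)$ times an independent sign of mean $s$. Let $q_j$ be the law of $Z$ given $O_1,\dots,O_j$. Averaging over uniform $o\in\{\pm1\}^j$, and bounding the maximum by the $\ell_{1+\rho}$ norm,
$$\mathbb E\max_zq_j(z)=\frac1m\,\mathbb E_o\max_z\prod_{l\le j}\big(1+s\,o_l\chi_l(z)\big)\le(m^{-\rho}\beta^j)^{1/(1+\rho)}\le m^{-\rho^2/2},$$
where the last step is Lemma 4.

With the earlier vectors fixed, a uniformly random $\chi_j$ has $\mathbb E\langle\chi_j,q_{j-1}\rangle^2=\mathbb E\|q_{j-1}\|_2^2\le m^{-\rho^2/2}$. We can therefore choose the vectors successively so that $\mathbb E|\langle\chi_j,q_{j-1}\rangle|\le m^{-\rho^2/4}$ for every $j$.

*The cycle.* Let the class be $(B,Z)$, where the block $B$ is independent and uniform on $\{0,\dots,K\}$. In phase $i$, block $B$ has level $j=(B-i)\bmod(K+1)$. Let $P_i$ be the record of the forecast that places $q_j$ on block $B$. Choose $i$ with $V(P_{i+1})\le V(P_i)$, and build an instance using the levels of phase $i$.

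- At level $j\ge1$, let $X=(B,O_1,\dots,O_j)$, $g=q_j$ and $f=q_{j-1}$.
- At level $0$, let $X=(B,O_1,\dots,O_K)$, $g=q_0$ and $f=q_K$.

Then $P_g=P_i$, $P_f=P_{i+1}$ and $R^\circ(g)\le1/(K+1)<t$.

Give action $a\in\{\pm1\}$ the cost $\mathbf 1[a\ne\chi_j(z)]$ on class $z$ of the block at level $j\ge1$, and cost zero on all other classes. On that block, $f$ has expected cost $\frac12(1-\mathbb E|\langle\chi_j,q_{j-1}\rangle|)$. Playing $O_j$ costs $\frac12(1-s)$. Thus
$$R^\circ(f)\ge\frac K{K+1}\cdot\frac{s-m^{-\rho^2/4}}2.$$
By (1), $s\ge c^{-o(1)}$, so $m^{-\rho^2/4}=o(s)$. Let $c\to\infty$ and then $\rho\to0$. $\square$

### 6.3 Two classes

For $c=2$, identify a forecast with the probability of the first class. For a random forecast $r$ with independent copy $r'$, put $\Phi(r)=\mathbb E[r(1-r)]-\mathbb E|r-r'|$, and define
$$V^\ast(f)=\Phi(\bar f)+\mathrm{Cal}(f).$$
The first term of $\Phi(\bar f)$ is the refinement part of the Brier score. The subtracted term equals $2\pi(1-\pi)(2\,\mathrm{AUC}(\bar f)-1)$, where $\pi$ is the base rate.

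**Theorem 4 (a metric that beats every scoring rule).** *For $c=2$,*
$$\frac{t^{2/3}}{32}\le W_2^\circ(t)\le G^\circ_{V^\ast}(t)\le12\,t^{2/3}.$$
*Every scoring rule, proper or not, has $G_S^\circ(t)\ge\sqrt t/66$.*

*Proof. Reduction to thresholds.* Let
$$\varphi_f(\theta)=\mathbb E|\eta-\theta|-\mathbb E|\bar f-\theta|,\qquad h_f=\max_{[0,1]}\varphi_f.$$
The function $\varphi_f$ is piecewise linear, non-negative by Jensen's inequality, and zero at both endpoints.

The Bayes cost of a cost matrix is a concave, piecewise linear function of the probability $x$, with slopes in $[-1,1]$. It therefore equals an affine function minus $\sum_kw_k|x-\theta_k|$, with $w_k\ge0$ and $\sum_kw_k\le1$. The excess risk of $\bar f$ is then $\sum_kw_k\varphi_f(\theta_k)$. The Bayes cost $\min\{\theta(1-x),(1-\theta)x\}$ has a single weight $1/2$ at $\theta$. Hence
$$h_f/2\le R^\circ(\bar f)\le h_f.\tag{7}$$

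*Upper bound.* Let $\mu$ and $\nu$ be the laws of $\bar f$ and $\eta$. Using $\int_0^1|x-\theta|\,d\theta=\frac12-x(1-x)$ and cancelling cross terms,
$$\Phi(\bar f)-\Phi(\eta)=\int_0^1\varphi_f\,d\theta+\int\varphi_f\,d(\mu+\nu).\tag{8}$$
This is at most $3h_f$.

To bound it below, suppose $h_f>0$. Let $I$ be a component of $\{\varphi_f\ge h_f/2\}$ containing a maximiser, and let $w$ be its length. Within $I$ the slope falls from at least $h_f/(2w)$ to at most $-h_f/(2w)$. The slope falls only at atoms of $\mu$, and by at most twice their mass, so $\mu(I)\ge h_f/(2w)$. Thus (8) is at least
$$\frac{h_f}2\Big(w+\frac{h_f}{2w}\Big)\ge\frac{h_f^{3/2}}{\sqrt2}.$$
If $V^\ast(f)\le V^\ast(g)$ and $R^\circ(g)\le t$, then (5), (7) and (8) give
$$h_f^{3/2}/\sqrt2+\mathrm{Cal}(f)\le3h_g+\mathrm{Cal}(g)\le7t.$$
Therefore $R^\circ(f)\le(7\sqrt2\,t)^{2/3}+7t\le12\,t^{2/3}$.

*Lower bound for all metrics.* Let $N=\max\{2,\lceil t^{-1/3}\rceil\}\le2t^{-1/3}$ and $\varepsilon=1/(2N^2)$. Take $N$ equally likely groups $b=0,\dots,N-1$, with centres $x_b=(b+\frac12)/N$. Let $P_i$ be the calibrated record whose forecast in group $b$ is $x_b\pm j\varepsilon$, with a fair sign and level $j=(b+i)\bmod N$. Choose $i$ with $V(P_{i+1})\le V(P_i)$.

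Use the levels of $P_i$, and let $\sigma$ be a fair sign.

- At level $j<N-1$, put $\eta=f=x_b+\sigma(j+1)\varepsilon$ and $g=x_b+\sigma\sigma'j\varepsilon$, where $\sigma'$ is an independent sign of mean $j/(j+1)$.
- At level $N-1$, put $\eta=g=x_b+\sigma(N-1)\varepsilon$ and $f=x_b$.

The input consists of the group and the signs. Both checkpoints are calibrated, with $P_g=P_i$ and $P_f=P_{i+1}$.

Group $b$ contributes at most $\varepsilon/N$ to $\varphi_g(\theta)$, and contributes nothing unless $|\theta-x_b|<1/(2N)$. These intervals are disjoint, so (7) gives $R^\circ(g)\le\varepsilon/N\le t$. At the centre of the group with level $N-1$, we have $\varphi_f=(N-1)\varepsilon/N$. Hence $R^\circ(f)\ge1/(8N^2)\ge t^{2/3}/32$.

*Lower bound for scoring rules.* Take the twins that prove (4). Reweight their inputs to maximise $R(f)$, subject to $R(g)\le t$ and $\mathbb E\,S(f,\omega)\le\mathbb E\,S(g,\omega)$. This is a linear programme over a simplex with two further constraints, and the original weights are feasible. It has an optimum supported on at most three inputs.

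One of these inputs contributes at least $\sqrt t/66$ to $R(f)$. Use its worst cost matrix for all inputs. Pointwise excess costs are non-negative, so $R^\circ(f)\ge\sqrt t/66$, while $R^\circ(g)\le t$. $\square$

## 7 Finite validation sets

Suppose now that selection uses $n$ independent labelled examples, with the checkpoints fixed in advance.

### 7.1 The upper bound

The following argument is the usual Hellinger analysis of likelihood (Wong and Shen, 1995).

**Proposition 4.** *Let $\hat f$ minimise the validation average of $T_1$ among $M$ checkpoints, one of which has $R^\circ(g)\le t$. Put $L=\log(1+c)$. With probability at least $1-\delta$,*
$$R(\hat f)^2\le32Lt+\frac{16L\log(2/\delta)+32\log(2M/\delta)}n.$$

*Proof.* Let $\tilde\omega$ equal $\omega$ with probability $1/2$ and be uniform otherwise, so that its law given $X$ is $\tilde\eta$. Put $Z_f=\log(\tilde\eta_{\tilde\omega}/\tilde f_{\tilde\omega})$ and $U_f=\mathbb E[Z_f\mid X,\omega]$. Then $2U_f=T_1(f,\omega)-T_1(\eta,\omega)$, so $\hat f$ minimises the validation average of $U_f$.

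We have $\sum_i\sqrt{p_iq_i}\le1-\mathrm{TV}(p,q)^2/2$ and $\mathrm{TV}(\tilde f,\tilde\eta)\ge d(f,\eta)/4$. Jensen's inequality therefore gives
$$\mathbb Ee^{-U_f/2}\le\mathbb Ee^{-Z_f/2}\le e^{-R(f)^2/32}.$$
By Markov's inequality and a union bound, with probability at least $1-\delta/2$ every average of $U_f$ is at least $R(f)^2/16-2\log(2M/\delta)/n$.

Next, $Z_g\le L$ and $\mathbb Ee^{-Z_g}=1$, and Lemma 2 gives $\mathbb EZ_g\le Lt/2$. The elementary inequality $z^2\le(2+\max\{z,0\})(e^{-z}-1+z)$, with $L\ge1$, gives $\mathbb EZ_g^2\le3L\,\mathbb EZ_g$. Using $e^x\le1+x+x^2$ for $x\le1$, we obtain $\mathbb Ee^{U_g/L}\le1+4\,\mathbb EZ_g/L\le e^{2t}$. With probability at least $1-\delta/2$, the average of $U_g$ is thus at most $2Lt+L\log(2/\delta)/n$. Combine the two bounds. $\square$

### 7.2 The lower bound

Sampling fluctuations do not let a metric tell twins apart reliably.

**Proposition 5.** *Fix $c$, $t$ and $\varepsilon\in(0,1)$. For all large $n$, and every function $V_n$ of the unordered list of $n$ forecast–label pairs, there is an instance with*
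$$R(g)\le t+\varepsilon,\qquad R(f)\ge W_c(t)-2\varepsilon,\qquad\Pr[V_n(f)\le V_n(g)]\ge\tfrac12-\varepsilon.$$

*Proof.* Take twins with $R(g)\le t$ and $R(f)\ge W_c(t)-\varepsilon$, and let $F$ be their set of forecast values. For each class $\omega$, independently draw two uniformly random probability vectors $\pi_\omega,\pi'_\omega$ on $F$. Mix in, with weight $\varepsilon$, a new part in which $\omega$ is uniform and $f,g$ are drawn independently from $\pi_\omega,\pi'_\omega$. The input there consists of these two forecasts. The regret bounds hold for every draw.

Tabulate the counts of forecast–label pairs as $A+B$ for $f$ and $A'+B'$ for $g$, where $A,A'$ come from the original part. Condition on that part of the sample and on the class counts $n_\omega$ in the new part. After averaging over $\pi,\pi'$, the columns $B(\cdot,\omega)$ and $B'(\cdot,\omega)$ are independent and uniform on the non-negative integer vectors with sum $n_\omega$.

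Each column of $A-A'$ sums to zero. Its entries are $O(\sqrt n)$ in probability, because the original checkpoints are twins, whereas $n_\omega$ grows linearly. Such a shift changes the uniform laws by $o(1)$ in total variation. Hence $(A+B,A'+B')$ is within $o(1)$ of the exchangeable pair $(A'+B,A'+B')$. The averaged probability is therefore at least $\frac12-o(1)$, and some draw attains it. $\square$

A weaker conclusion holds for criteria that may also inspect the inputs and the entire checkpoint.

**Proposition 6.** *Fix a martingale as in Proposition 2, and let $v$ be the value of $R(f)$ there. For every $n$, every $\varepsilon>0$ and every function $V_n(f,\mathrm{sample})$, there is an instance with $R(g)\le\frac1{K+1}+\varepsilon$ and $R(f)\ge v-\varepsilon$ on which $V_n(f)\le V_n(g)$ with probability at least $\frac1{K+1}-\varepsilon$.*

*Proof.* Let $X$ be uniform on $N$ points. At each point $x$, independently draw a martingale path and a uniform index $J_x$, and put $f_i(x)=q_{(J_x-i)\bmod(K+1)}$. Take $g=f_0$, $f=f_1$, and $\eta$ as in Proposition 2. As $N\to\infty$, with probability tending to one, the regret bounds hold and the $n$ sampled inputs are distinct.

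Given distinct inputs, drawing each label from $q_K$ instead of $\eta$ leaves the law of $(f_0,f_1,\mathrm{sample})$ unchanged. In this second experiment, $(f_i,f_{i+1},\mathrm{sample})$ has the same law for every $i$. At least one of the $K+1$ events $V_n(f_{i+1})\le V_n(f_i)$ always occurs, so each has probability at least $1/(K+1)$. For large $N$, averaging gives the required instance. $\square$

## 8 Relation to the published rules

### 8.1 The penalised Brier and logarithmic scores

The source paper's family adds $\lambda\ge0$ to a base score whenever the first mode of the forecast differs from the realised class.

**Proposition 7.** *For the sum-form Brier base, put $s=\min\{1,\sqrt{(2+\lambda)ct}\}$. Both $G(t)$ and $G^\circ(t)$ lie between $(1-t)(1-1/c)\,s$ and $s$. For the logarithmic base, both equal $1$.*

*Proof.* The Brier-based rule has $D_S(p,q)\ge\|p-q\|_2^2\ge d(p,q)^2/c$, and Lemma 2 applies with $L=2+\lambda$. This gives the upper bound.

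For the lower bound, let $u$ be $+1$ on the first $\lfloor c/2\rfloor$ classes, $-1$ on the next $\lfloor c/2\rfloor$, and zero on any remaining class. Use two inputs.

- With probability $t$, let $\eta=f=e_1$ and $g=e_2$.
- With probability $1-t$, let $\eta=g=(1+su)/c$, and let $f$ be uniform.

Then $R(g)=t$, and $g$ has excess score $(2+\lambda)t$. The checkpoint $f$ always predicts a true mode, so its excess score is at most $s^2/c\le(2+\lambda)t$. Under the two-row matrix built from $u$ in Lemma 1, its excess risk is at least $(1-t)(1-1/c)s$.

For the logarithmic base, let the class always be $1$. Let $g=e_1$, except on an input of probability $t$ where it gives class $1$ a tiny positive probability. Its score can be made arbitrarily large. The constant forecast $(\frac13,\frac23,0,\dots,0)$ then beats it and is always wrong. $\square$

For example, take $c=1000$ and $t=10^{-3}$. Every penalised Brier rule can keep a checkpoint with regret above $0.99$. By Proposition 1, $T_{0.1}$ keeps one with regret below $0.17$.

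### 8.2 Penalising the optimal base

**Corollary 2.** *For any cost matrix $C$ and $\lambda>0$, the rule $T_\gamma(p,\omega)+\lambda\,C_{a_C(p)}(\omega)$ is strictly proper. If some listed checkpoint has $R^\circ\le t$, the kept checkpoint satisfies*
$$R(f)\le(1+\gamma)^2\,\Gamma\big((L_\gamma+\lambda)t\big),\qquad\mathrm{Risk}_C(f)-\mathrm{Risk}_C(\eta)\le\Big(1+\frac{L_\gamma}\lambda\Big)t.$$
*For zero–one costs and $\lambda>L_\gamma$, the rule is superior.*

*Proof.* The divergence is $D_\gamma$ plus $\lambda$ times the non-negative excess cost under $C$. Lemma 2 with $L=L_\gamma+\lambda$ bounds the expectation of each term, and (3) gives the first inequality. The values of $T_\gamma$ lie in one interval of length $L_\gamma$, which gives superiority. $\square$

## 9 Discussion

### 9.1 What the results mean for practitioners

When costs are unknown, the base rule determines the worst-case dependence on the number of classes. We recommend $T_\gamma$ with $\gamma$ near $1/\log c$. If one cost matrix matters most, it can be added as in Corollary 2. A zero–one penalty just above $L_\gamma$ gives superiority and excess error at most $2t$, while enlarging the general bound by a factor of about $\sqrt2$ at most. The superiority threshold itself marks no change in the bounds of Proposition 7.

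### 9.2 Scoring versus comparing

The barrier in Theorem 2 comes from judging checkpoints one at a time. Reporting more metrics cannot remove it, since twins agree on all of them. Pairwise comparison does remove it. At the population level, the minimum-distance method of Yatracos (1985) finds a checkpoint within a factor of three of the best in expected total variation. By Lemma 1 its regret is at most $6t$, for every $c$.

## 10 Limitations

The guarantees are worst-case, and we report no experiments. The $o(1)$ terms we prove decay slowly in $c$. The exactly optimal rule in Theorem 1 is non-constructive, depends on $t$, and is not shown to be proper. The explicit proper rule is optimal asymptotically, and within an absolute constant for every $c$.

Two questions remain open. For a single cost matrix and fixed $c\ge3$, Proposition 1 and the cycle in Theorem 4, placed on two of the classes, put $W_c^\circ(t)$ between orders $t^{2/3}$ and $t^{1/2}$; we do not know the exponent. For criteria that inspect inputs or the whole model, Proposition 6 gives a failure probability of order $t$ only, and we do not know what they can guarantee at constant confidence.

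The metrics of Section 6 use exact recalibration. We have not analysed their estimation from finite samples.

## 11 Conclusion

For example-dependent costs, no validation metric offers a better selection guarantee than the best scoring rule. That guarantee is asymptotically $\Gamma(t\log c)$, and the smoothed logarithmic score attains it. Superiority is neither necessary nor sufficient for this order, although it can be added at a constant-factor cost. For a single unknown cost matrix the same order holds with many classes, while with two classes an optimal metric must lie outside the scoring rules.
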